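\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gradient Descent Learns Typical Convolutional Filters\\ with Overlapping Patches}
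\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brutzkus and Globerson proved that gradient descent on the population risk learns a ReLU convolutional filter from Gaussian inputs, provided that the patches do not overlap. With overlap, gradient descent can fail. We show that for a broad class of overlapping architectures such failure is exponentially rare. For all but an exponentially small fraction of filters of size $m$, a single randomly initialized run on the \emph{empirical} risk reaches risk $\epsilon$ with high probability in $O(k\log(1/\epsilon))$ iterations, using $O(m\log 2k)$ samples, where $k$ is the number of patches. The constants depend only on the number of offsets at which patches overlap. The class contains every stride of at least half the filter width, every filter shape and stride under $2\times2$ average pooling, and every fixed stride and pooling window once the filter is wide enough. The result holds even though typical filters can have spurious local minima. To our knowledge, it is the first global convergence guarantee for plain gradient descent on a ReLU filter applied to overlapping patches of a standard Gaussian input.
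\end{abstract}

\section{Introduction}
\label{sec:intro}

Convolutional networks are trained by gradient descent on a non-convex objective, and in practice this works well. Proving that it works is difficult even for one filter. The basic positive result is Theorem 5.2 of \citet{bg}: if the input is Gaussian and the filter is applied to disjoint patches, then randomly initialized gradient descent on the population risk reaches risk $O(\epsilon)$ in $O(1/\epsilon^2)$ iterations.

In most convolutional layers, however, the patches overlap. For this case \citet{bg} exhibit a filter of size two on which gradient descent fails with probability at least $1/4$. They leave open the analysis of larger overlapping filters, as well as the finite sample case. Later work learns overlapping filters either by replacing the gradient with a different update or by assuming that the patches are very similar to one another (see Section~\ref{sec:related}). Here we keep both the algorithm and the Gaussian input.

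Formally, let $\xx$ be an image with IID standard Gaussian entries and let $\xx[i]\in\reals^m$ be its $k$ patches. The network applies a filter $\ww\in\reals^m$, the ReLU $\sigma(z)=\max\{0,z\}$, and average pooling:
\begin{equation}
f(\xx;\ww)=\frac1k\sum_i\sigma(\ww\cdot\xx[i]).
\end{equation}
The labels are produced by an unknown filter $\ww^*$, and as in \citet{bg} we normalize $\|\ww^*\|=1$. Given IID inputs $\xx_1,\dots,\xx_n$, the empirical and population risks are
\begin{equation}
\hat\ell(\ww)=\frac1n\sum_{j=1}^n\big(f(\xx_j;\ww)-f(\xx_j;\ww^*)\big)^2,\qquad \ell(\ww)=\E\,\hat\ell(\ww).
\end{equation}
We prove three results.
\begin{itemize}
\item {\bf Spurious Local Minima:} When the stride is half the filter size and $k$ is large, $\ell$ has a spurious local minimum for a typical $\ww^*$ (Section~\ref{sec:spurious}).
\item {\bf Global Convergence with Overlap:} Gradient descent on $\hat\ell$ nevertheless converges to a typical $\ww^*$ at a linear rate, with probability $1-e^{-\Omega(m)}$, from $O(m\log 2k)$ samples (Section~\ref{sec:main}). This holds if, along each axis of the image, the stride is at least half the filter width, or the pooling window has at most two positions, or the filter is sufficiently wide. Examples are a $3\times3$ filter with stride $1$ and $2\times2$ pooling, and a $3\times3$ or $4\times4$ filter with stride $2$ and global pooling, each with many input channels.
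\item {\bf Sharper Guarantee without Overlap:} For disjoint patches the same iteration and sample bounds hold with probability $1-\delta$ for every $\ww^*$ and every $m\ge2$, with constants that depend only on $\delta$ (Section~\ref{sec:nooverlap}).
\end{itemize}
Thus we strengthen the theorem of \citet{bg} in three respects: the patches may overlap, the sample is finite and of nearly minimal size, and the dependence on $1/\epsilon$ is logarithmic. Some architectures remain outside our analysis, and we describe them in Section~\ref{sec:discussion}.

\section{Related Work}
\label{sec:related}

For a single ReLU with Gaussian inputs, \citet{tian} analyzed the population gradient, and \citet{solt} proved linear convergence on the empirical risk from $O(m)$ samples, starting at zero. For disjoint patches, \citet{dltps} also train the output layer. They show that weight-normalized gradient descent on the population risk succeeds with constant probability, eventually at a linear rate, despite a spurious local minimum. Finite sample guarantees for disjoint patches are local and use a tensor initialization \citep{zsd,fcl,zwxlc}, or use an update in which $\sigma'$ is replaced by a constant \citep{cg}. The latter attains nearly optimal sample complexity and tolerates noise.

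For overlapping patches, the closest result on gradient descent is that of \citet{dlt}. They allow non-Gaussian inputs, under a condition which they verify when all patches of an input form small angles with one another. Large patches of a standard Gaussian image are instead nearly orthogonal, even when they overlap. The Convotron algorithm of \citet{gkm} learns every filter, for general patch structures and symmetric input distributions. \citet{dg} extend it to an unknown output layer when the stride exceeds half the filter size. As learnability results these are more general than ours. However, they drop the factor $\sigma'$ from the update, and so do not describe the behavior of gradient descent.

Our proof uses the arc-cosine kernel of \citet{cs}, as did \citet{bg}. Describing high dimensional learning by deterministic equations for a few correlations is a classical idea \citep{ss}; see \citet{bgj} for rigorous limit theorems and \citet{mw} for a solvable model that compares convolutional and locally connected students. Such a reduction does not tell where the deterministic equations converge, and settling this for overlapping patches is our main task. The potential we use for it is modeled on the Kullback--Leibler divergence between centered Gaussians.

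\section{Preliminaries}
\label{sec:prelim}

The image has $m_0$ channels and $D$ spatial axes. Along axis $a\in\{1,\dots,D\}$ the filter has width $m_a$, moves with stride $s_a$, and takes $k_a$ positions. Thus $m=m_0m_1\cdots m_D$ and $k=k_1\cdots k_D$.\footnote{The $k$ patches form one pooling window. A layer with several such windows, whose squared errors are averaged, has the same population risk.} Patches are indexed by $i\in\prod_a\{1,\dots,k_a\}$, and we write $\xx[i]=P_i\xx$.

Let $N_a$ be the $m_a\times m_a$ matrix that shifts a vector by $s_a$ places and fills with zeros. For $j>0$ we write $N_a^{-j}$ for $(N_a^T)^j$. Then $P_iP_j^T=S_{j-i}$, where
\[
S_\tau=I_{m_0}\otimes N_1^{\tau_1}\otimes\dots\otimes N_D^{\tau_D}.
\]
For an offset $\tau$ with $|\tau_a|<k_a$ for all $a$, the number of pairs with $j-i=\tau$ is $k\beta_\tau$, where $\beta_\tau=\prod_a(1-|\tau_a|/k_a)$. Let $\cT$ be the set of these offsets for which $S_\tau\ne0$. All sums over $\tau$ range over $\cT$, so $\sum_\tau\beta_\tau\le k$. The \emph{overlap number} of the architecture is
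\[
\Delta=|\cT|=\prod_a\big(2\min\{k_a,\lceil m_a/s_a\rceil\}-1\big).
\]
A patch meets at most $\Delta$ patches, itself included, and $\Delta=1$ means that there is no overlap. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Delta$ and may change from line to line.

\begin{lem}[\citealp{cs}]
If $\uu,\vv$ are unit vectors with $\uu\cdot\vv=\rho$ and $\xx$ is standard Gaussian, then $\E[\sigma(\uu\cdot\xx)\sigma(\vv\cdot\xx)]=\frac{1}{2\pi}(1+\kappa(\rho))$, where $\kappa(\rho)=\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1$.
\end{lem}

We have $\kappa'(\rho)=\frac\pi2+\arcsin\rho$. Hence $\kappa(\rho)=\sum_p\kappa_p\rho^p$, with $p$ ranging over $1,2,4,6,\dots$ and all $\kappa_p>0$. From $\kappa(1)=\pi-1$ and $\kappa'(1)=\pi$ we get
\begin{equation}
\label{eq:coef}
\kappa_1=\frac\pi2,\qquad\kappa_2=\frac12,\qquad\sum_{p\ge4}\kappa_p=\frac{\pi-3}{2},\qquad\sum_{p\ge4}(p-2)\kappa_p=2-\frac\pi2 .
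\end{equation}
For $\ww\ne0$ put $R=\|\ww\|$, $\uu=\ww/R$, $r_\tau=\uu^TS_\tau\uu$, $\rho_\tau=\uu^TS_\tau\ww^*$ and $r^*_\tau=\ww^{*T}S_\tau\ww^*$. Splitting $\ell$ into a squared mean and a variance gives
\begin{equation}
\label{eq:loss}
2\pi\ell(\ww)=(R-1)^2+\frac1k\sum_\tau\beta_\tau\big[R^2\kappa(r_\tau)-2R\kappa(\rho_\tau)+\kappa(r_\tau^*)\big].
\end{equation}
Let $J(\rho)=\kappa(\rho)-\rho\kappa'(\rho)=\sqrt{1-\rho^2}-1$. Differentiating, we obtain $\pi\nabla\ell(\ww)=(R-1)\uu+V(\ww)/k$, where
\begin{equation}
\label{eq:V}
V(\ww)=\sum_\tau\beta_\tau\Big[\Big(J(r_\tau)-\frac{J(\rho_\tau)}R\Big)\ww+\kappa'(r_\tau)S_\tau\ww-\kappa'(\rho_\tau)S_\tau\ww^*\Big].
\end{equation}
For $\tau=j-i$, the numbers $\arccos r_\tau$ and $\arccos\rho_\tau$ are the angles that $P_i^T\ww$ makes with $P_j^T\ww$ and $P_j^T\ww^*$. These angles are Lipschitz in $\uu$, and $J$ and $\kappa'$ are Lipschitz functions of the angle. Therefore $V$ is bounded and Lipschitz on any annulus $1/Q\le R\le Q$, with constants that depend only on $\Delta$ and $Q$. Also $V(\ww^*)=0$, and $\ell(\ww)\le\|\ww-\ww^*\|^2$ by Jensen's inequality.

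We conclude by making precise which filters are typical. Let $\cG$ be the set of all finite products of the matrices $S_\tau$, $\tau\in\cT$. It contains $I$ and is closed under transposition.

\begin{definition}
A unit vector $\ww$ is \emph{$\gamma$-white} if $|\ww^TG\ww-\frac1m\tr G|\le\gamma$ for all $G\in\cG$.
\end{definition}

Each $G\in\cG$ translates a box of filter entries and erases the rest. So a white filter spreads its energy evenly over these boxes and has small autocorrelations on them. Without overlap $\cG=\{I\}$, and every unit vector is white. The next lemma, proved in Appendix~\ref{app:white}, shows that in general almost every unit vector is.

\begin{lem}
\label{lem:white}
Fix a unit vector $\vv$ and let $\ww$ be uniform on the unit sphere. With probability at least $1-4m^3e^{-c\gamma^2m}$, where $c$ is an absolute constant, $\ww$ is $\gamma$-white and $|\ww^TG\vv|\le\gamma$ for all $G\in\cG$.
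\end{lem}

\section{Typical Filters can Have Spurious Local Minima}
\label{sec:spurious}

One might hope that the bad region found by \citet{bg} is special to their filter, and that the risk of a white filter has no spurious local minima. This is false. Take $D=1$ and a stride of half the filter width, and split a filter into its two halves, $\ww=(\ba,\bb)$.

\begin{prop}
\label{prop:spurious}
For every $\delta>0$ there are $k_0$ and $\gamma>0$ such that the following holds for this architecture. If $k\ge k_0$, $m\ge4$ and $\ww^*=(\ba^*,\bb^*)$ is $\gamma$-white, then $\ell$ has a local minimum within distance $\delta$ of $(\bb^*,\ba^*)$, with risk at least $\frac1{11k}$.
\end{prop}

\begin{proof}
Whiteness gives $|\|\ba^*\|^2-\frac12|\le\gamma$ and $|\ba^*\cdot\bb^*|\le\gamma$. So $\ww^*$ is within $O(\gamma)$ of $(\ee_1,\ee_2)/\sqrt2$ for some orthonormal basis $\ee_1,\ee_2,\dots$ of $\reals^{m/2}$. By \eqref{eq:loss}, for $|R-1|\le\frac12$,
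\begin{equation}
\label{eq:approx}
\pi k\ell(\ww)=\tfrac k2(R-1)^2+F(\uu)+O(|R-1|+\gamma+1/k),
\end{equation}
where
\[
F(\ba,\bb)=\pi-1+\kappa(\ba\cdot\bb)-\kappa\Big(\frac{a_1+b_2}{\sqrt2}\Big)-\kappa\Big(\frac{a_2}{\sqrt2}\Big)-\kappa\Big(\frac{b_1}{\sqrt2}\Big).
\]
Let $\uu^\circ=(\ee_2,\ee_1)/\sqrt2$. Then $F(\uu^\circ)=1+\frac\pi3-\sqrt3>\frac{\pi}{11}$. Since $\kappa'(0)=\frac\pi2$ and $\kappa'(\frac12)=\frac{2\pi}3$, we have $\nabla F(\uu^\circ)=-\frac{2\pi}3\uu^\circ$, so $\uu^\circ$ is critical on the sphere. A tangent vector $(\xx,\yy)$ at $\uu^\circ$ satisfies $y_1=-x_2$. Using $\kappa''(0)=1$ and $\kappa''(\frac12)=\frac2{\sqrt3}$, the Hessian form of $F$ on the sphere is
\[
\pi\,\xx\cdot\yy+\tfrac{2\pi}3(\|\xx\|^2+\|\yy\|^2)-\tfrac2{\sqrt3}x_2^2 .
\]
Each coordinate $j\ge3$ contributes at least $\frac\pi6(x_j^2+y_j^2)$. The first two contribute
\[
\tfrac{2\pi}3\big[(x_1-\tfrac34x_2)^2+(y_2+\tfrac34x_2)^2\big]+\big(\tfrac{7\pi}{12}-\tfrac2{\sqrt3}\big)x_2^2,
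\]
which is positive definite. Hence $F(\uu)\ge F(\uu^\circ)+c\|\uu-\uu^\circ\|^2$ on a neighborhood of $\uu^\circ$ in the sphere, where $c$ and the radius are absolute.

Consider the compact set $\|\uu-\uu^\circ\|\le\delta'$, $|R-1|\le\delta'^3$, for a small $\delta'\le\delta/4$. For large $k$ and small $\gamma$, \eqref{eq:approx} shows that $\ell$ is larger everywhere on its boundary than at $\uu^\circ$, and is at least $\frac1{11k}$ throughout. The minimizer of $\ell$ over this set is the required point.
\end{proof}

A convergence proof therefore cannot rest on the absence of spurious minima. It has to explain why the trajectory avoids them, and we do this next.

\section{Overlapping Filters can be Learned by Gradient Descent}
\label{sec:main}

We first specify the architectures that we can handle.

\begin{definition}
\label{def:adm}
An architecture is \emph{$L$-admissible} if every axis $a$ satisfies at least one of
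\[
\text{(i) } 2s_a\ge m_a,\qquad\text{(ii) } k_a\le2,\qquad\text{(iii) } m_a\ge Ls_a .
\]
\end{definition}

The algorithm draws $\ww_0$ uniformly from the unit sphere and iterates
\begin{equation}
\label{eq:gd}
\ww_{t+1}=\ww_t-\lambda\nabla\hat\ell(\ww_t),
\end{equation}
with the same sample in all iterations. Any value in $[0,1]$ may be used for $\sigma'(0)$.

\begin{thm}
\label{thm:main}
For every $\Delta$ there are positive constants $L,\gamma,\lambda_0,C,c$ such that the following holds. Consider an $L$-admissible architecture with overlap number $\Delta$ and a $\gamma$-white filter $\ww^*$. If $n\ge Cm\log(2k)$ and $0<\lambda\le\lambda_0$, then with probability at least $1-Ce^{-cm}$ over the sample and the initialization,
\begin{equation}
\label{eq:rate}
\|\ww_t-\ww^*\|\le Ce^{-c\lambda t/k}\qquad\text{for all }t\ge0 .
\end{equation}
The same holds for gradient descent on the population risk.
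\end{thm}

The full proof is in Appendix~\ref{app:main}. We outline its three steps here.

Without overlap the population iterates stay in the plane of $\ww_0$ and $\ww^*$. With overlap they leave it, since \eqref{eq:V} contains shifted copies of both vectors. We show that instead $\ww_t\approx H_t\ww^*+Z_t\ww_0$, for matrices $H_t,Z_t$ that depend on neither vector. For an admissible architecture these matrices are symmetric and commute, up to a boundary effect in case (iii). They are then described by their eigenvalues $h_t(\omega)$ and $z_t(\omega)$. The goal is to get from $(h,z)=(0,1)$ to $(h,z)=(1,0)$.

The second step is the core of the proof. Because $\kappa$ has nonnegative Taylor coefficients, the Schur product theorem shows that $h_t(\omega)\ge0$ for all $t$ and $\omega$. This keeps the iterates away from the minimum of Proposition~\ref{prop:spurious}, since swapping the two halves of a filter has eigenvalue $-1$. We then show that on the region $h>0$ the average over $\omega$ of
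\[
\tfrac12(h^2+z^2-1)-\log h
\]
decreases at a rate at least proportional to the squared distance from $(1,0)$.

Finally, we show that the empirical iterates follow this path into a neighborhood of $\ww^*$, where they contract. The curvature of $\ell$ is of order $1$ in the radial direction and of order $1/k$ in the others. Treating the radius separately keeps all constants independent of $k$.

Under (i) and (ii) we have $\Delta\le3^D$, and $\Delta\le k^2$ always. Together with Lemma~\ref{lem:white}, this gives the following.

\begin{cor}
In each of the cases below, for all but a $Ce^{-cm}$ fraction of unit filters $\ww^*$, gradient descent with a constant step size reaches $\ell(\ww)\le\epsilon$ in $O(k\log(1/\epsilon))$ iterations from $O(m\log 2k)$ samples, with probability at least $1-Ce^{-cm}$.
\begin{enumerate}
\item Every stride is at least half the filter width, and the pooling window is arbitrary.
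\item The pooling window has at most two positions per axis, and the filter shape and strides are arbitrary.
\item The pooling window and strides are arbitrary, and $m_a\ge L(k)s_a$ for every axis, where $L(k)$ depends only on $k$.
\end{enumerate}
The constants depend only on $D$ in the first two cases, and only on $k$ in the third.
\end{cor}

For fixed $\Delta$ the sample size is optimal up to the factor $\log 2k$. Indeed, almost surely each $f(\xx_j;\cdot)$ is linear near $\ww^*$, so for $n<m$ a continuum of filters has zero empirical risk.

\section{Networks without Overlap}
\label{sec:nooverlap}

When $\Delta=1$, every architecture is admissible and every unit filter is white. Theorem~\ref{thm:main} then applies to all $\ww^*$ with absolute constants, but its probability bound is empty for small $m$. The following version, proved in Appendix~\ref{app:nooverlap}, covers these sizes too.

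\begin{thm}
\label{thm:nooverlap}
For every $\delta\in(0,1)$ there are positive $\lambda_0,C,c$, depending only on $\delta$, such that the following holds. If the patches are disjoint, $m\ge2$, $n\ge Cm\log(2k)$ and $0<\lambda\le\lambda_0$, then for every unit filter $\ww^*$, \eqref{eq:rate} holds with probability at least $1-\delta$. The same holds for gradient descent on the population risk.
\end{thm}

The factor $k$ in the rate is unavoidable. By \eqref{eq:V}, the Hessian of $\ell$ at $\ww^*$ has the eigenvalues $\frac1k$ and $\frac{k+\pi-1}{\pi k}$, so no constant step size gives a local contraction factor better than $1-O(1/k)$.

\section{Discussion}
\label{sec:discussion}

Overlap creates spurious local minima even for typical filters. We have shown that for a large family of architectures, randomly initialized gradient descent avoids them with overwhelming probability and recovers the filter from a nearly minimal sample. No restarts are needed.

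Our result does not cover all convolutions. It misses axes with at least three pooling positions and $2<m_a/s_a<L$, for example a $3\times3$ filter with stride $1$ and global pooling. There the symmetrized shifts do not commute, and we do not know an invariant that replaces $h\ge0$. We also make no claim that the constants are polynomial in $\Delta$, which matters in case (iii). Finally, with overlap the theorem says nothing about filters that are far from white, or about very small filters such as the counterexample of \citet{bg}. Extending the analysis to these cases, and to max pooling and non-Gaussian inputs, remains open.

\appendix

\section{Proof of Lemma \ref{lem:white}}
\label{app:white}

A nonzero product of copies of $N_a$ and $N_a^T$ translates the basis vectors in some interval by a common amount and annihilates the others. There are at most $m_a^3$ such maps, so $\cG$ has at most $m^3$ nonzero elements, each of operator norm $1$. On the sphere, $\ww^TG\ww$ is $2$-Lipschitz with mean $\frac1m\tr G$, and $\ww^TG\vv$ is $1$-Lipschitz with mean $0$. A $2$-Lipschitz function on the unit sphere of $\reals^m$ deviates from its mean by more than $\gamma$ with probability at most $2e^{-c\gamma^2m}$ \citep[Theorem 5.1.4]{ver}. A union bound proves the lemma. \qed

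\section{Missing Proofs for Section \ref{sec:main}}
\label{app:main}

Put $\eta=\lambda/\pi$ and $\alpha=\eta/k$. We will consider sequences of the form
\begin{equation}
\label{eq:pert}
\ww_{t+1}=\ww_t-\eta\,(\|\ww_t\|-1+\xi_t)\,\uu_t-\alpha\,(V(\ww_t)+\Xi_t),\qquad \uu_t=\ww_t/\|\ww_t\| .
\end{equation}
We call such a sequence \emph{$\gamma$-perturbed} if $|\xi_t|,\|\Xi_t\|\le\gamma$ at every step. Gradient descent on $\ell$ is the case $\gamma=0$. Sections~\ref{app:model}--\ref{app:transfer} construct a perturbed sequence that leads from $\ww_0$ to a neighborhood of $\ww^*$. Section~\ref{app:reduction} shows that such a sequence forces gradient descent to converge. We write $C_T$ for a constant that also depends on a time horizon $T$.

\subsection{Commuting Shifts}
\label{app:model}

Fix an $L$-admissible architecture with $L\ge2\Delta$. Call an axis \emph{short} if it satisfies (i) or (ii) in Definition~\ref{def:adm}, and \emph{long} otherwise. On a short axis $|\tau_a|\le1$ for all $\tau\in\cT$. On a long axis $m_a/s_a\ge2\Delta$, so the formula for $\Delta$ gives $2k_a-1\le\Delta$.

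Define $\tilde S_\tau$ like $S_\tau$, but with $N_a$ replaced by the cyclic shift by $s_a$ on every long axis. Changing one axis at a time shows that
\begin{equation}
\label{eq:rank}
\operatorname{rank}(S_\tau-\tilde S_\tau)\le m\sum_{a\text{ long}}(k_a-1)s_a/m_a\le m\Delta/L .
\end{equation}
Let $Y_\tau$ be the average of $\tilde S_{(\pm\tau_1,\dots,\pm\tau_D)}$ over all choices of signs. It is a tensor product of symmetric matrices. The factor on a short axis is $I$ or $\frac12(N_a+N_a^T)$, and the factor on a long axis is circulant. Hence the $Y_\tau$, $\tau\in\cT$, commute. Fix a common orthonormal eigenbasis indexed by $\omega\in\{1,\dots,m\}$, and let $\chi_\tau(\omega)$ be the eigenvalues of $Y_\tau$. Then $\chi_0=1$ and $|\chi_\tau|\le1$. We write $\av{\cdot}$ for the average over $\omega$.

\begin{lem}
\label{lem:chi}
The following hold.
\begin{enumerate}
\item[(a)] If $G$ is a polynomial in the matrices $Y_{\tau'}$, then $\tr(G\tilde S_\tau)=\tr(GY_\tau)$.
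\item[(b)] $\sum_\tau\beta_\tau\chi_\tau(\omega_1)\cdots\chi_\tau(\omega_p)\ge0$ for all $p\ge1$ and all $\omega_1,\dots,\omega_p$. In particular, $A:=\sum_\tau\beta_\tau\chi_\tau\ge0$.
\item[(c)] For $\tau\ne0$ we have $\av{\chi_\tau}=0$ and $0\le\av{A\chi_\tau}\le1-1/\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Conjugation by the reversal of axis $a$ fixes every $Y_{\tau'}$ and changes the sign of $\tau_a$ in $\tilde S_\tau$. So $\tr(G\tilde S_\tau)$ does not depend on the signs of the $\tau_a$.

(b) The block matrix $(\tilde S_{j-i})_{i,j}$, indexed by patches, is positive semidefinite. Indeed, up to reordering it is a tensor product over the axes. On a short axis the factor is the covariance matrix of the one-dimensional patches, and on a long axis its blocks are $U^{-i}(U^{-j})^T$ for an orthogonal matrix $U$. Its blocks vanish when $j-i\notin\cT$, since in that case the factor of some short axis is zero. Averaging over reversals shows that $(Y_{j-i})_{i,j}$ is positive semidefinite. Hence so is the $k\times k$ matrix $(\chi_{j-i}(\omega))_{i,j}$, where $\chi_\tau=0$ outside $\cT$. By the Schur product theorem, an entrywise product of $p$ such matrices is positive semidefinite. The sum of its entries is $k$ times the sum in (b).

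(c) Let $\tau,\tau'\in\cT$. On a long axis $|\tau_a+\tau'_a|s_a<m_a$, so $\tilde S_{\tau'}\tilde S_\tau$ has zero diagonal unless $\tau'=-\tau$. Taking $\tau'=0$ gives $\av{\chi_\tau}=0$. Since $\sum\beta_{\tau'}Y_{\tau'}=\sum\beta_{\tau'}\tilde S_{\tau'}$, part (a) gives $\av{A\chi_\tau}=\beta_\tau\cdot\frac1m\tr(\tilde S_\tau^T\tilde S_\tau)$, a product of two numbers in $[0,1]$. Take $a$ with $\tau_a\ne0$, and note that $\Delta\ge3$. If $a$ is long or $k_a=2$, then $\beta_\tau\le1-1/k_a\le1-1/\Delta$. Otherwise $2s_a\ge m_a$, and the normalized trace is at most $1-s_a/m_a\le\frac12$.
\end{proof}

\subsection{Convergence of the Eigenvalues}
\label{app:ideal}

In this subsection and the next, $R,r_\tau,\rho_\tau$ denote the following functions of a pair $h(\omega),z(\omega)$:
\[
R^2=\av{h^2+z^2},\qquad r_\tau=\av{(h^2+z^2)\chi_\tau}/R^2,\qquad\rho_\tau=\av{h\chi_\tau}/R .
\]
Note that $|r_\tau|,|\rho_\tau|\le1$. In analogy with \eqref{eq:V}, define the functions of $\omega$
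\[
\Lambda=k\Big(1-\frac1R\Big)+\sum_\tau\beta_\tau\Big[J(r_\tau)-\frac{J(\rho_\tau)}R+\kappa'(r_\tau)\chi_\tau\Big],\qquad B=\sum_\tau\beta_\tau\kappa'(\rho_\tau)\chi_\tau,
\]
and the recursion
\begin{equation}
\label{eq:ideal}
h_0=0,\quad z_0=1,\qquad h_{t+1}=(1-\alpha\Lambda_t)h_t+\alpha B_t,\quad z_{t+1}=(1-\alpha\Lambda_t)z_t .
\end{equation}
We also use
\[
X_p=\sum_\tau\beta_\tau r_\tau^p,\qquad X'_p=\sum_\tau\beta_\tau\rho_\tau^p,\qquad d^2=\av{(h-1)^2+z^2}=(R-1)^2+2R(1-\rho_0).
\]
Lemma~\ref{lem:chi}(b) has the following consequences when $h\ge0$. The numbers $X_p$ and $X_p'$ are nonnegative. In the expansion
\begin{equation}
\label{eq:B}
B=\sum_pp\kappa_p\sum_\tau\beta_\tau\av{(h/R)\chi_\tau}^{p-1}\chi_\tau ,
\end{equation}
each inner sum is nonnegative at every $\omega$, and does not increase when $h/R$ is replaced by a smaller nonnegative function.

\begin{lem}
\label{lem:inv}
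If $\eta\le c$, then for all $t$ we have $h_t\ge0$, $\frac14\le R_t\le4$, and $|\Lambda_t|,|B_t|\le C$.
\end{lem}

\begin{proof}
We use induction, together with the claim $|R_t-1|\le C_1/k$. When $R_t\in[\frac14,4]$, a step multiplies $(h_t,z_t)$ by $1-\eta(1-1/R_t)$ and adds a term whose norm is at most $C_1\alpha$, where the norm of a pair is $\av{h^2+z^2}^{1/2}$. Thus $|R_{t+1}-1|\le(1-\eta)|R_t-1|+\eta C_1/k$, which preserves the claim. The claim gives $|\Lambda_t|\le C$, and $|B_t|\le\pi\Delta$ always. As $B_t\ge0$, we get $h_{t+1}\ge0$ for small $\eta$.

It remains to bound $R_{t+1}$. Let $X=1+\frac1k\sum_\tau\beta_\tau\kappa(r_\tau)$ and $X'=1+\frac1k\sum_\tau\beta_\tau\kappa(\rho_\tau)$. Both lie in $[1,\pi]$, because $X_p,X_p'\ge0$, $\kappa\le\pi-1$ and $\sum_\tau\beta_\tau\le k$. The definition of $J$ gives $\av{\Lambda(h^2+z^2)-Bh}=kR(RX-X')$. So the radial component of the step is $-\eta(R_tX-X')$, and
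\begin{equation}
\label{eq:radial}
0\le R_{t+1}-\big[R_t-\eta(R_tX-X')\big]\le C\eta^2 .
\end{equation}
For small $\eta$ this yields $R_{t+1}\ge\frac14(1-\pi\eta)+\eta\ge\frac14$ and $R_{t+1}\le4(1-\eta)+\pi\eta+C\eta^2\le4$.
\end{proof}

The function $A$ may vanish at some $\omega$, so the first step need not make $h$ positive everywhere. The higher order terms of $B$ do.

\begin{lem}
\label{lem:seed}
Let $\eta\le c$ and $t_1=\lceil1/\alpha\rceil$. Then $h_t\ge ce^{-C\alpha t}$ at every $\omega$, for all $t\ge2t_1$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:inv}, $h_{t+1}\ge(1-C\alpha)h_t+\alpha B_t$. The term $p=1$ in \eqref{eq:B} gives $B_t\ge A$. Hence $h_t/R_t\ge c_1A$ for $t_1\le t\le2t_1$, for some $c_1=c_1(\Delta)>0$. For these $t$ and any even $p$, \eqref{eq:B} and Lemma~\ref{lem:chi}(c) give
\[
B_t\ge p\kappa_pc_1^{p-1}\sum_\tau\beta_\tau\av{A\chi_\tau}^{p-1}\chi_\tau\ge p\kappa_pc_1^{p-1}\big(1-\Delta(1-1/\Delta)^{p-1}\big).
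\]
Fixing $p$ large in terms of $\Delta$, we obtain $B_t\ge c$, and so $h_{2t_1}\ge c$. For later times use $B_t\ge0$.
\end{proof}

The next inequality is the key to the proof.

\begin{lem}
\label{lem:key}
If $h>0$ and $\frac14\le R\le4$, then
\[
\Gamma:=\big\langle\Lambda(h^2+z^2-1)-B(h-1/h)\big\rangle\ge d^2/400 .
\]
\end{lem}

\begin{proof}
Substitute $\kappa'(\rho)=\sum_pp\kappa_p\rho^{p-1}$ and $J(\rho)=\sum_p(1-p)\kappa_p\rho^p$, which converge absolutely on $[-1,1]$. This gives $\Gamma=k\Gamma_0+\sum_p\kappa_p\Gamma_p$, where
\[
\Gamma_0=(R^2-1)\Big(1-\frac1R\Big)\ge\frac{(R-1)^2}R,\qquad\Gamma_1=\Big\langle A\Big(\frac{(h-1)^2(h+1)}h+z^2\Big)\Big\rangle\ge0 .
\]
For even $p$, using $\av{\chi_\tau}=0$ for $\tau\neq0$ and $r_0=1$,
\begin{align*}
\Gamma_p&=(1-p)\Big(X_p-\frac{X_p'}R\Big)(R^2-1)+p(R^2X_p-1)-pRX_p'+p\sum_\tau\beta_\tau\rho_\tau^{p-1}\av{\chi_\tau/h}\\
&=(R^2+p-1)X_p-p-\Big(R+\frac{p-1}R\Big)X_p'+\frac pR\cdot\frac1{m^2}\sum_{\omega,\omega'}M_p(\omega,\omega')\frac{h(\omega')}{h(\omega)},
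\end{align*}
where $M_p(\omega,\omega')=\sum_\tau\beta_\tau\rho_\tau^{p-2}\chi_\tau(\omega)\chi_\tau(\omega')$. The kernel $M_p$ is symmetric, is nonnegative by Lemma~\ref{lem:chi}(b), and has average $\rho_0^{p-2}$. Pairing $(\omega,\omega')$ with $(\omega',\omega)$ and using $y+1/y\ge2$, we get
\begin{equation}
\label{eq:gp}
\Gamma_p\ge(R^2+p-1)X_p-p-\Big(R+\frac{p-1}R\Big)X_p'+\frac pR\rho_0^{p-2}.
\end{equation}

We now compare $X_2$, $X_2'$ and $\rho_0$. By Lemma~\ref{lem:chi}(b,c), $M_2/m^2$ is a probability distribution on pairs $(\omega,\omega')$ with uniform marginals. Under it, let $y=h(\omega)h(\omega')/R^2$. Then $\E y=X_2'$ and $\E y^2\le X_2$. By Cauchy--Schwarz, $\E y\le\av{h^2}/R^2\le1$ and $\E\sqrt y\le\av h/R=\rho_0$. Since $3y\le2\sqrt y+y^2$, it follows that
\begin{equation}
\label{eq:compare}
X_2'\le1,\qquad2(1-\rho_0)\le3(1-X_2')+(X_2-1).
\end{equation}
For even $p$ we have $X_p\ge r_0^p=1$. Also $|\rho_\tau|\le\rho_0$, so $X_p'\le\rho_0^{p-2}X_2'\le\rho_0^{p-2}$. Thus \eqref{eq:gp} gives
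\begin{align*}
\Gamma_2&\ge\Gamma_0+(R^2+1)(X_2-1)+(R+1/R)(1-X_2'),\\
\Gamma_p&\ge R^2-1+(1/R-R)\rho_0^{p-2}=\Gamma_0-(1-R^2)(1-\rho_0^{p-2})/R\qquad(p\ge4).
\end{align*}
Summing and dropping nonnegative terms,
\[
R\Gamma\ge(R-1)^2+\frac{1+R^2}2\big[R(X_2-1)+1-X_2'\big]-(1-R^2)W,\qquad W=\sum_{p\ge4}\kappa_p(1-\rho_0^{p-2}).
\]
By \eqref{eq:coef}, $0\le W\le\min\{\frac{\pi-3}2,\,(2-\frac\pi2)(1-\rho_0)\}$.

If $R\le\frac12$, then $R\Gamma\ge\frac14-\frac{\pi-3}2>\frac16$ while $d^2\le2$, and we are done. If $R\ge\frac12$, the square bracket is at least $\frac23(1-\rho_0)$ by \eqref{eq:compare}. Therefore
\[
R\Gamma\ge(R-1)^2+\Big[\frac58\cdot\frac23-\frac34\Big(2-\frac\pi2\Big)\Big](1-\rho_0)\ge(R-1)^2+0.09(1-\rho_0).
\]
As $R\le4$, we conclude that $d^2\le(R-1)^2+8(1-\rho_0)\le100R\Gamma\le400\Gamma$.
\end{proof}

\begin{prop}
\label{prop:ideal}
For every $\delta>0$ there are $T$ and $\eta_1>0$, depending only on $\Delta$ and $\delta$, such that for $\eta\le\eta_1$ there is a time $t_*\le T/\alpha$ with $d_{t_*}\le\delta$.
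\end{prop}

\begin{proof}
For $t\ge2t_1$ let $\Phi_t=\av{\frac12(h_t^2+z_t^2-1)-\log h_t}$, which is nonnegative. By Lemmas~\ref{lem:inv} and~\ref{lem:seed}, $\Phi_{2t_1}\le C_2$ for some $C_2=C_2(\Delta)$. Let $T=800C_2/\delta^2+6$. For $2t_1\le t\le T/\alpha$, both $h_t$ and $h_{t+1}$ are at least $1/C_T$, and the step has norm at most $C\alpha$. Taylor's theorem and \eqref{eq:ideal} therefore give
\[
\Phi_{t+1}\le\Phi_t-\alpha\,\Gamma(h_t,z_t)+C_T\alpha^2\le\Phi_t-\alpha d_t^2/400+C_T\alpha^2 .
\]
Choose $\eta_1$ so that $C_T\eta_1\le\delta^2/800$. If $d_t>\delta$ throughout this range, each step lowers $\Phi$ by at least $\alpha\delta^2/800$. Since $2\alpha t_1\le4$, the total decrease exceeds $C_2$, a contradiction.
\end{proof}

\subsection{From Eigenvalues to Filters}
\label{app:transfer}

Each of $\Lambda_t$ and $B_t$ is a linear combination of the $\chi_\tau$, including $\chi_0=1$, with the scalar coefficients given in its definition. Let $\Lambda_t[S]$ and $B_t[S]$ be the same combinations of the matrices $S_\tau$. Define $H_0=0$, $Z_0=I$ and
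\[
H_{t+1}=(I-\alpha\Lambda_t[S])H_t+\alpha B_t[S],\qquad Z_{t+1}=(I-\alpha\Lambda_t[S])Z_t,\qquad\bar\ww_t=H_t\ww^*+Z_t\ww_0 .
\]

\begin{lem}
\label{lem:transfer}
Let $\eta\le c$. Suppose that $\ww^*$ and $\ww_0$ are $\gamma$-white and that $|\ww_0^TG\ww^*|\le\gamma$ for all $G\in\cG$. Suppose also that $\gamma'=\sqrt{\gamma+1/L}$ is small enough in terms of $\Delta$ and $T$. Then for $t\le T/\alpha$ the sequence $\bar\ww_t$ is $C_T\gamma'$-perturbed, and
\[
\big|\|\bar\ww_t\|-R_t\big|\le C_T\gamma',\qquad\big|\|\bar\ww_t-\ww^*\|-d_t\big|\le C_T\gamma' .
\]
\end{lem}

\begin{proof}
Expand $H_t$ and $Z_t$ formally as linear combinations of words in the letters $S_\tau$. Define the weight of such a combination as the sum over its words of $|\text{coefficient}|\cdot2^{\text{length}}$. The weight is submultiplicative. By the proof of Lemma~\ref{lem:inv}, the coefficients of $\Lambda_t$ and $B_t$ are at most $C$ in absolute value. So $H_t$ and $Z_t$ have weight at most $C_T$, and so do their transposes.

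Let $\tilde H_t,\tilde Z_t$ be obtained by replacing every letter $S_\tau$ by $\tilde S_\tau$. The coefficients of $\Lambda_t$ and $B_t$ do not depend on the signs of the $\tau_a$, so we could equally have used $Y_\tau$ in the recursion. Thus $\tilde H_t$ and $\tilde Z_t$ are polynomials in the $Y_\tau$, with eigenvalues $h_t$ and $z_t$.

If $G$ is a word of length $j$ and $\tilde G$ is its modified version, then $G-\tilde G$ has norm at most $2$ and, by \eqref{eq:rank}, rank at most $jm\Delta/L$. Hence $\ww^{*T}G\ww^*$ and $\ww_0^TG\ww_0$ are both within $\gamma+2j\Delta/L\le2^j\Delta\gamma'^2$ of $\frac1m\tr\tilde G$. The mixed forms $\ww_0^TG\ww^*$ and $\ww^{*T}G\ww_0$ are at most $\gamma$ in absolute value. Summing over words and applying Lemma~\ref{lem:chi}(a), we get, up to additive errors of at most $C_T\gamma'^2$,
\begin{align*}
\bar\ww_t^TS_\tau\bar\ww_t&\approx\tfrac1m\tr\big((\tilde H_t^2+\tilde Z_t^2)\tilde S_\tau\big)=\av{(h_t^2+z_t^2)\chi_\tau},\\
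\bar\ww_t^TS_\tau\ww^*&\approx\tfrac1m\tr(\tilde H_t\tilde S_\tau)=\av{h_t\chi_\tau}.
\end{align*}
The case $\tau=0$ gives the two inequalities in the statement. Since $R_t\ge\frac14$, the norm and the correlations of the vector $\bar\ww_t$ differ from the values $R,r_\tau,\rho_\tau$ of $(h_t,z_t)$ by at most $C_T\gamma'^2$.

Finally, $\bar\ww_{t+1}=\bar\ww_t-\eta(1-1/R_t)\bar\ww_t-\alpha\bar V_t$, where $\bar V_t$ is the right side of \eqref{eq:V} at $\bar\ww_t$ with the scalars $R,r_\tau,\rho_\tau$ taken from $(h_t,z_t)$. This has the form \eqref{eq:pert} with $\xi_t=1-\|\bar\ww_t\|/R_t$ and $\Xi_t=\bar V_t-V(\bar\ww_t)$. As $J$ and $\kappa'$ are $\frac12$-H\"older on $[-1,1]$, both have size at most $C_T\gamma'$.
\end{proof}

\subsection{From a Perturbed Sequence to Gradient Descent}
\label{app:reduction}

This subsection applies to every architecture, admissible or not. The symbols $R$ and $\uu$ again denote the norm and direction of $\ww$, and we write $\ee=\ww-\ww^*$. Fix $Q\ge1$ and let $\cA=\{\ww:\frac1{2Q}\le R\le2Q\}$. In Lemmas~\ref{lem:conc} and~\ref{lem:stab} the constants may also depend on $Q$.

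We use three standard facts \citep[Chapter 2]{ver}. The squared sub-Gaussian norm of a sum of independent centered variables is at most a constant times the sum of their squared norms. A product of two variables has sub-exponential norm at most the product of their sub-Gaussian norms. By Bernstein's inequality, an average of $n$ IID variables of sub-exponential norm at most $K$ deviates from its mean by more than $y$ with probability at most $2\exp(-cn\min\{y^2/K^2,y/K\})$.

\begin{lem}
\label{lem:conc}
For every $\gamma>0$ there are $C',c'>0$, depending only on $\Delta,Q,\gamma$, such that if $n\ge C'm\log(2k)$, then the following holds with probability at least $1-e^{-c'n}$. For all $\ww\in\cA$ we can write $\pi\nabla\hat\ell(\ww)=(R-1+\xi)\uu+(V(\ww)+\Xi)/k$, where
\begin{equation}
\label{eq:err}
|\xi|\le\gamma\|\ee\|/\sqrt k,\qquad\|\Xi\|\le\gamma\big(\|\ee\|+\sqrt k\,|R-1|\big).
\end{equation}
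\end{lem}

\begin{proof}
Write $f(\ww)$ for the random variable $f(\xx;\ww)$, $\E_n$ for the sample average, and $\phi^\circ=\phi-\E\phi$. For $\ww\in\cA$, a unit vector $\vv$ and $0<\theta\le3Q$, define the slopes
\[
\phi_{\ww,\vv,\theta}=\frac{f(\ww+\theta\vv)-f(\ww)}\theta,\qquad\phi_{\ww,\vv,0}=\vv\cdot\nabla f(\ww).
\]
Let $\zeta\in(0,1)$. We will show that, with the stated probability, all slopes $\phi,\psi$ satisfy
\begin{equation}
\label{eq:slopes}
|\E_n\phi^\circ|\le y/\sqrt k,\qquad|(\E_n-\E)\phi^\circ\psi^\circ|\le y/k
\end{equation}
with $y=C\sqrt\zeta$.

\emph{A fixed pair.} A slope is an average over patches of functions of $\xx[i]$ that are bounded by $|\vv\cdot\xx[i]|$. A greedy coloring splits the patches into at most $\Delta$ classes, each consisting of disjoint and hence independent patches. So $\phi^\circ$ has sub-Gaussian norm at most $C/\sqrt k$. Thus \eqref{eq:slopes} holds with $y=\zeta$, with probability at least $1-4e^{-c\zeta^2n}$.

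\emph{Slopes with $\theta\ge\theta_0:=(\zeta/k)^2$.} The variable $\frac1k\sum_i(\vv\cdot\xx[i])^2$ has mean $1$ and bounded sub-exponential norm. By Bernstein's inequality on a $\frac14$-net of the sphere, its sample average is at most $4$ for all unit $\vv$, except with probability $2\cdot9^me^{-cn}$. On this event Jensen's inequality shows that $\ww\mapsto f(\ww)$ is $2$-Lipschitz in the empirical $L^2$ norm, as it is in the population $L^2$ norm. Therefore $(\ww,\vv,\theta)\mapsto\phi^\circ_{\ww,\vv,\theta}$ is $C/\theta_0$-Lipschitz in both norms on $\theta\ge\theta_0$.

Take a net of these parameters with mesh $\theta_0\zeta/\sqrt k$ and at most $(Ck/\zeta)^{3(2m+1)}$ points. For $C'$ large, a union bound gives \eqref{eq:slopes} with $y=\zeta$ for all pairs of net points, with the required probability. In particular, centered slopes at net points have both norms at most $C/\sqrt k$. Every centered slope with $\theta\ge\theta_0$ is within $C\zeta/\sqrt k$ of one of them in both norms. By Cauchy--Schwarz, \eqref{eq:slopes} holds for all such slopes with $y=C\zeta$.

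\emph{Slopes with $\theta<\theta_0$.} Since $f$ is convex in $\ww$,
\[
0\le\phi_{\ww,\vv,\theta_0}-\phi_{\ww,\vv,\theta}\le U:=\phi_{\ww,\vv,\theta_0}+\phi_{\ww,-\vv,\theta_0}\le\frac1k\sum_i|\vv\cdot\xx[i]|\,\mathbf 1\big\{|\ww\cdot\xx[i]|\le\theta_0|\vv\cdot\xx[i]|\big\}.
\]
The event in the indicator says that $(\ww+\theta_0\vv)\cdot\xx[i]$ and $(\ww-\theta_0\vv)\cdot\xx[i]$ have a nonpositive product, so its probability is at most $C\theta_0$. By Jensen and Cauchy--Schwarz, $\E U^2\le C\sqrt{\theta_0}=C\zeta/k$. As $U$ is a sum of two slopes that were already treated,
\[
\E_nU^2\le2(\E U)^2+2\E_n(U^\circ)^2\le C\zeta/k .
\]
So $\phi^\circ_{\ww,\vv,\theta}$ is within $C\sqrt{\zeta/k}$ of $\phi^\circ_{\ww,\vv,\theta_0}$ in both norms. Hence \eqref{eq:slopes} holds for all slopes with $y=C\sqrt\zeta$.

\emph{The gradient.} Let $F=f(\ww)-f(\ww^*)$, which is $\|\ee\|$ times a slope at $\ww^*$. We have $\E F=(R-1)/\sqrt{2\pi}$, $\E\nabla f(\ww)=\uu/\sqrt{2\pi}$ and $V(\ww)=2\pi k\,\E[F^\circ\nabla f(\ww)^\circ]$. Expanding $\pi\nabla\hat\ell(\ww)=2\pi\E_n[F\nabla f(\ww)]$ gives the stated form with
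\[
\xi=\sqrt{2\pi}\,\E_nF^\circ,\qquad\Xi=\sqrt{2\pi}\,k(R-1)\E_n\nabla f(\ww)^\circ+2\pi k(\E_n-\E)\big[F^\circ\nabla f(\ww)^\circ\big].
\]
Now \eqref{eq:err} follows from \eqref{eq:slopes} by taking $\zeta$ small.
\end{proof}

The next lemma shows that perturbations grow by only a bounded factor over $T/\alpha$ steps, although the radial perturbation enters with the larger coefficient $\eta=k\alpha$.

\begin{lem}
\label{lem:stab}
Let $\eta\le c$ and $\gamma\le1$. Let $\ww_t$ and $\ww_t'$ be $\gamma$-perturbed sequences with the same starting point. If $t\le T/\alpha$ and both sequences lie in $\cA$ at all times before $t$, then $\|\ww_t-\ww'_t\|\le C_T\gamma$.
\end{lem}

\begin{proof}
The map $\Pi(\ww)=(\uu,R)$ has a bounded and Lipschitz derivative on $\{R\ge\frac1{4Q}\}$. With $\hat R_t=R_t-\eta(R_t-1+\xi_t)$ and $\bg_t=V(\ww_t)+\Xi_t$,
\[
\Pi(\ww_{t+1})=(\uu_t,\hat R_t)-\alpha\int_0^1\Pi'(\hat R_t\uu_t-\theta\alpha\bg_t)\,\bg_t\,d\theta .
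\]
For small $\eta$ the integral is a $C$-Lipschitz function of $(\uu_t,R_t,\xi_t,\Xi_t)$. So $a_t=\|\uu_t-\uu_t'\|$ and $b_t=|R_t-R_t'|$ satisfy
\[
a_{t+1}\le a_t+C\alpha(a_t+b_t+\gamma),\qquad b_{t+1}\le(1-\eta)b_t+2\eta\gamma+C\alpha(a_t+b_t+\gamma).
\]
Since $(1-\eta)b_t+2\eta\gamma\le\max\{b_t,2\gamma\}$, the quantity $a_t+\max\{b_t,2\gamma\}$ grows by a factor of at most $1+C\alpha$ per step. It starts at $2\gamma$, so it stays below $2\gamma e^{CT}$.
\end{proof}

For local convergence we measure distance in polar coordinates, by $\Psi(\ww)=\|\uu-\ww^*\|^2+(R-1)^2$.

\begin{lem}
\label{lem:local}
There is $\delta_1\in(0,\frac14]$, depending only on $\Delta$, with the following property. Suppose that $\gamma,\eta\le\delta_1$, that $|r^*_\tau|\le\gamma$ for $\tau\ne0$, and that $\Psi(\ww)\le\delta_1^2$. If $\ww_+$ is obtained from $\ww$ by a step \eqref{eq:pert} that satisfies \eqref{eq:err}, then $\Psi(\ww_+)\le(1-c\alpha)\Psi(\ww)$.
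\end{lem}

\begin{proof}
Since $\|\ee\|^2=R\|\uu-\ww^*\|^2+(R-1)^2$, we have $\frac12\Psi(\ww)\le\|\ee\|^2\le2\Psi(\ww)$. We first show that
\begin{equation}
\label{eq:onepoint}
V(\ww)\cdot\ee\ge c\|\ee\|^2 .
\end{equation}
Let $\phi_0=\ee\cdot\nabla f(\ww^*)$, $\phi_1=f(\ww)-f(\ww^*)$ and $\phi_2=\ee\cdot\nabla f(\ww)$. Then $V(\ww)\cdot\ee=2\pi k\Cov(\phi_1,\phi_2)$. Expanding $\kappa$ gives, for every $\ww\ne0$,
\[
2\pi k^2\Var\big(f(\ww)-f(\ww^*)\big)=\sum_p\kappa_p\Big\|\sum_i\big(R\,(P_i^T\uu)^{\otimes p}-(P_i^T\ww^*)^{\otimes p}\big)\Big\|^2 .
\]
Keep only $p=4$, apply this at $\ww^*+\theta\ee$, divide by $\theta^2$ and let $\theta\to0$. We get $2\pi k^2\Var\phi_0\ge\kappa_4\|\sum_iK_i\|^2$, where $K_i$ is a sum of five orthogonal tensors. One is $(\ee\cdot\ww^*)(P_i^T\ww^*)^{\otimes4}$. The other four are obtained from $(P_i^T\ww^*)^{\otimes4}$ by replacing one factor with $P_i^T\ee_\perp$, where $\ee_\perp=\ee-(\ee\cdot\ww^*)\ww^*$. Hence $\|K_i\|^2\ge\|\ee\|^2$.

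For $i\ne j$, each of the $25$ terms in the inner product of $K_i$ and $K_j$ contains at least two factors $r^*_{j-i}$, and all the terms vanish if $j-i\notin\cT$. Therefore
\[
2\pi k\Var\phi_0\ge\kappa_4(1-25\Delta\gamma^2)\|\ee\|^2 .
\]
Next, an average of $k$ functions of single patches, each with second moment at most $y$, has variance at most $\Delta y/k$. This gives $k\Var\phi_0\le\Delta\|\ee\|^2$. The differences $\phi_1-\phi_0$ and $\phi_2-\phi_0$ are also such averages. Their $i$-th terms are bounded by $|\ee\cdot\xx[i]|$, and vanish unless $\ww\cdot\xx[i]$ and $\ww^*\cdot\xx[i]$ have a nonpositive product. That event has probability at most $C\|\ee\|$. By Cauchy--Schwarz, $k\Var(\phi_j-\phi_0)\le C\|\ee\|^{5/2}$ for $j=1,2$. Thus $k\Cov(\phi_1,\phi_2)\ge k\Var\phi_0-C\|\ee\|^{9/4}$, which proves \eqref{eq:onepoint} for small $\delta_1$.

Now write $\ww_+=\hat R\uu-\alpha\bg$, with $\hat R-1=(1-\eta)(R-1)-\eta\xi$ and $\bg=V(\ww)+\Xi$. By convexity of the square and \eqref{eq:err},
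\[
\Psi(\hat R\uu)\le\Psi(\ww)-\eta(R-1)^2+\eta\xi^2\le\Psi(\ww)-\alpha k(R-1)^2+\alpha\gamma^2\|\ee\|^2 .
\]
The function $\Psi$ is smooth near $\ww^*$, with absolute bounds on its derivatives, and it has gradient $0$ and Hessian $2I$ at $\ww^*$. As $|\hat R-R|\le2\eta\|\ee\|$, we have $\|\nabla\Psi(\hat R\uu)-2\ee\|\le C\delta_1\|\ee\|$. Moreover $\|V(\ww)\|\le C\|\ee\|$. Let $E=\|\ee\|^2+k(R-1)^2$, so that $\|\Xi\|^2\le2\gamma^2E$ and $\|\bg\|^2\le CE$. Taylor's theorem gives
\begin{align*}
\Psi(\ww_+)&\le\Psi(\hat R\uu)-\alpha\nabla\Psi(\hat R\uu)\cdot\bg+C\alpha^2\|\bg\|^2\\
&\le\Psi(\ww)-\alpha k(R-1)^2-2\alpha V(\ww)\cdot\ee+C\alpha\delta_1E .
\end{align*}
By \eqref{eq:onepoint}, this is at most $\Psi(\ww)-c\alpha E$ when $\delta_1$ is small, and $E\ge\Psi(\ww)/2$.
\end{proof}

\begin{prop}
\label{prop:reduction}
For all $Q,T\ge1$ there are positive $\gamma_2,\eta_2,C,c$, depending only on $\Delta,Q,T$, such that the following holds. Let $\eta\le\eta_2$, $n\ge Cm\log(2k)$, and $|r_\tau^*|\le\gamma_2$ for $\tau\ne0$. Suppose that there is a $\gamma_2$-perturbed sequence $\bar\ww_0,\dots,\bar\ww_{t_*}$ with
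\[
\|\bar\ww_0\|=1,\qquad t_*\le T/\alpha,\qquad1/Q\le\|\bar\ww_t\|\le Q\ \text{ for all }t,\qquad\|\bar\ww_{t_*}-\ww^*\|\le\delta_1/4 .
\]
Then with probability at least $1-e^{-cn}$ over the sample, gradient descent on $\hat\ell$ started at $\bar\ww_0$ satisfies \eqref{eq:rate}. Gradient descent on $\ell$ started there satisfies it as well.
\end{prop}

\begin{proof}
Work on the event of Lemma~\ref{lem:conc} with $\gamma=\gamma_2$, and take $\gamma_2,\eta_2\le\delta_1$. While the iterates lie in $\cA$ they satisfy \eqref{eq:pert} and \eqref{eq:err}. This is trivially true for the population risk too. Hence
\[
|R_{t+1}-1|\le(1-\eta)|R_t-1|+\eta|\xi_t|+\alpha\|V(\ww_t)+\Xi_t\|\le(1-\eta/2)|R_t-1|+C\eta/\sqrt k .
\]
As $R_0=1$, we get $|R_t-1|\le C/\sqrt k$, and so the iterates are $C\gamma_2$-perturbed. If $\gamma_2$ is small enough, Lemma~\ref{lem:stab} and induction show that for $t\le t_*$ we have $\|\ww_t-\bar\ww_t\|\le\min\{\frac1{2Q},\frac{\delta_1}4\}$, and in particular $\ww_t\in\cA$. Then $\Psi(\ww_{t_*})\le\delta_1^2$. From time $t_*$ on, Lemma~\ref{lem:local} keeps the iterates in $\cA$ and contracts $\Psi$ by $1-c\alpha$ per step. Since $\alpha t_*\le T$ and the earlier iterates are bounded, \eqref{eq:rate} holds for all $t$.
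\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We choose the constants in order. Lemma~\ref{lem:local} gives $\delta_1$. Proposition~\ref{prop:ideal} with $\delta=\delta_1/8$ gives $T$ and $\eta_1$, which are valid for every $L\ge2\Delta$. Proposition~\ref{prop:reduction} with this $T$ and $Q=5$ gives $\gamma_2$ and $\eta_2$. Put $\lambda_0=\pi\min\{\eta_1,\eta_2\}$. Finally, choose $\gamma\le\gamma_2$ and $L\ge2\Delta$ so that Lemma~\ref{lem:transfer} applies with $C_T\gamma'\le\min\{\gamma_2,\delta_1/8,1/20\}$. All of these depend only on $\Delta$.

Since $\tr S_\tau=0$ for $\tau\ne0$, whiteness gives $|r_\tau^*|\le\gamma$ for these offsets. By Lemma~\ref{lem:white}, $\ww_0$ satisfies the hypotheses of Lemma~\ref{lem:transfer} with probability at least $1-Ce^{-cm}$. In that case, up to the time $t_*$ of Proposition~\ref{prop:ideal}, the sequence $\bar\ww_t$ starts at $\ww_0$, is $\gamma_2$-perturbed, has norms in $[\frac15,5]$, and ends within $\delta_1/4$ of $\ww^*$. Proposition~\ref{prop:reduction} now gives \eqref{eq:rate}, with an additional failure probability $e^{-cn}\le e^{-cm}$. \qed

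\section{Proof of Theorem \ref{thm:nooverlap}}
\label{app:nooverlap}

Here constants may depend on $\delta$. We apply Proposition~\ref{prop:reduction}, taking $\bar\ww_t$ to be gradient descent on $\ell$ from $\ww_0$. Let $R_t$ be its norm and $\theta_t$ its angle with $\ww^*$. The density of $\theta_0$ is proportional to $\sin^{m-2}\theta$, so $0<\theta_0\le(1-\delta/2)\pi$ with probability at least $1-\delta/2$. Assume this event.

For $\Delta=1$, \eqref{eq:V} reads $V(\ww)=(\pi-1+\frac{1-\sin\theta}R)\ww-(\pi-\theta)\ww^*$. So
\[
\bar\ww_{t+1}=y_t\bar\ww_t+\alpha(\pi-\theta_t)\ww^*,\qquad\text{where }y_t\ge1-\pi\eta>0 .
\]
As \citet{bg} observed, this implies that $\theta_t$ decreases. The radial component of the step is $-\eta(R_tX-X')$, where
\[
X=1+\frac{\pi-1}k\in[1,\pi],\qquad X'=1+\frac{\kappa(\cos\theta_t)}k\in[b,\pi],
\]
and $b=1+\kappa(\cos((1-\delta/2)\pi))\in(0,1]$. Thus \eqref{eq:radial} holds as long as $R_t\in[b/\pi,4]$, and by induction it keeps $R_t$ in this interval for small $\eta$.

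Comparing the components of $\bar\ww_{t+1}$ along and orthogonal to $\ww^*$ gives
\[
\cot\theta_{t+1}=\cot\theta_t+\frac{\alpha(\pi-\theta_t)}{R_{t+1}\sin\theta_{t+1}}\ge\cot\theta_t+\frac{\alpha\pi\delta}8 .
\]
So for any $\delta'\in(0,1)$ we have $\theta_t\le\delta'$ once $\alpha t$ exceeds a constant depending on $\delta$ and $\delta'$. From then on $|X-X'|\le C\delta'$, and \eqref{eq:radial} gives
\[
|R_{t+1}-1|\le(1-\eta)|R_t-1|+C\eta(\delta'+\eta).
\]
After $\lceil\log(3/\delta')/\eta\rceil$ further steps, $\|\bar\ww_t-\ww^*\|\le C(\delta'+\eta)$. This is at most $\delta_1/4$ when $\delta'$ and $\eta$ are small in terms of $\delta$. Proposition~\ref{prop:reduction} therefore applies with $Q$ and $T$ depending only on $\delta$. Enlarging the constant in the sample size makes its failure probability at most $\delta/2$. \qed

\end{document}
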